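\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pE}{\widetilde{\mathbf E}}
\newcommand{\D}{\mathcal D}
\newcommand{\Ltwo}{\mathcal L_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Robustly Learning Single-Index Models to Any Approximation Ratio\\ under Subgaussian Small-Ball Distributions}
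\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time approximation scheme for agnostically learning single-index models with an unknown link. For every fixed $\gamma>0$, it attains squared loss $(1+\gamma)\opt+\eps$ in time polynomial in the dimension and in $1/\eps$. The link may be any Lipschitz function with a bounded number of monotone pieces. The marginal may be any subgaussian distribution whose projections obey a small-ball bound. It need not have a density or independent coordinates. The learner is improper, tolerates corrupted examples, and certifies its own guarantee. We also show that, under a standard hardness assumption, density bounds on two-dimensional projections permit no constant approximation ratio for monotone Lipschitz links. This answers a question of Zarifis, Wang, Diakonikolas and Diakonikolas. Our main tool is a central limit theorem for pseudo-distributions whose quadratic forms concentrate.
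\end{abstract}

\section{Introduction}

A single-index model (SIM) predicts a label by $u(w\cdot x)$, where both the vector $w\in\R^d$ and the link $u:\R\to\R$ are learned. Monotone Lipschitz SIMs can be fitted efficiently when the label noise has mean zero~\cite{KKKS11}. We consider the agnostic model, in which the labels are arbitrary, and we also let an adversary replace some examples. For a distribution $\D$ of pairs $(x,y)$, write $\Ltwo(h)=\E_\D(h(x)-y)^2$.

\begin{problem}[Robustly Learning SIMs]\label{prob}
Let $\D$ be a distribution on $\R^d\times[0,1]$, let $\mathcal U$ be a class of links, and let $W\ge2$. Let $\opt$ be the infimum of $\Ltwo$ over the functions $u(w\cdot x)$ with $u\in\mathcal U$ and $\|w\|\le W$. An adversary inspects $n$ independent examples from $\D$ and replaces at most $\eta n$ of them. Given the result, find an efficiently computable $h$ whose loss is competitive with $\opt$.
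\end{problem}

The case $\eta=0$ is agnostic learning. Error $\opt+\eps$ is out of reach in polynomial time even for Gaussian marginals, under a lattice assumption~\cite{DKR23}. The goal is therefore $C\,\opt+\eps$, with $C$ as small and the assumptions as weak as possible.

Zarifis, Wang, Diakonikolas and Diakonikolas~\cite{ZWDD24} gave the first constant $C$ for an unknown link. They assume that the marginal is \emph{well-behaved}: the density of each projection of dimension at most two decays exponentially and is bounded below near the origin. Their links are monotone and $b$-Lipschitz, with slope at least $a$ on the positive axis, and $C$ grows polynomially with $b/a$. They asked whether a constant ratio survives when $a=0$, even for a known link. For Gaussian marginals it does~\cite{WZDD25}.

Further progress has mostly concerned classification under particular families of marginals. For log-concave marginals, Zheng~\cite{Zhe26} obtains a constant ratio for general halfspaces in polynomial time. Diakonikolas, Kane and Ma~\cite{DKM26} obtain ratio $1+\gamma$ for functions of a few halfspaces, in time quasi-polynomial in $1/\eps$. A guarantee of the same kind holds for marginals that are smooth relative to the Gaussian~\cite{DIKM26}. Approximation schemes were also given for homogeneous halfspaces on the sphere~\cite{Dan15} and for biased ReLUs~\cite{ReLU26}. On the Boolean cube, the first fully polynomial halfspace learner had error $\opt^{\Omega(1)}+\eps$, and other activations were left open~\cite{CKSV25}. The later work~\cite{Cube26} addresses error $\widetilde O(\opt)+\eps$ for halfspaces. These results suggest the following question.
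\begin{center}\em
Is there a general condition on the marginal, covering continuous and discrete data,\\ under which every ratio $C>1$ is attainable in polynomial time?
\end{center}
We give such a condition, and we show that being well-behaved is not one.

\subsection{Overview of Results}

\paragraph{Distributional Assumptions} We require light tails, and we require that a projection to $q$ dimensions is exponentially unlikely to fall in a given small ball.

\begin{definition}[Spread Distributions]\label{def:spread}
Let $\rho\in(0,1]$. A distribution on $\R^d$ is \emph{$\rho$-spread} if
\begin{itemize}
\item $\E\exp((v\cdot x)^2)\le2$ for every unit vector $v$ (subgaussian tails);
\item $\Pr[\|\Pi x-a\|\le\rho\sqrt q]\le2e^{-\rho q}$ for every $q\le d$, every orthogonal projection $\Pi$ of rank $q$, and every $a\in\R^d$ (small-ball bound).
\end{itemize}
It is \emph{$(\rho,K)$-spread} if it has density at most $K$ with respect to some $\rho$-spread distribution.
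\end{definition}

The second condition says nothing when $q$ is a small constant, so one-dimensional marginals may have large atoms. After rescaling, the following are $\rho$-spread with $\rho$ independent of $d$ (Appendix~\ref{app:remarks}):
\begin{itemize}
\item standardized product distributions with subgaussian coordinates, such as the Boolean cube;
\item centered distributions with covariance $\succeq I$ under which convex Lipschitz functions have Gaussian concentration, for instance through a log-Sobolev inequality;
\item any subgaussian vector plus independent noise of either kind, and arbitrary mixtures of these.
\end{itemize}

\paragraph{Link Functions} Let $\mathcal U_k$ be the class of $1$-Lipschitz functions $u:\R\to[0,1]$ that are monotone on each interval of some partition of $\R$ into at most $k$ intervals. No lower bound on the slope is imposed. A larger Lipschitz constant can be absorbed into $W$.

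\begin{theorem}[Main Algorithmic Result, Informal]\label{thm:informal}
Fix $\rho,\gamma>0$ and $k\ge1$. Consider Problem~\ref{prob} with $\mathcal U=\mathcal U_k$ and an unknown $(\rho,K)$-spread marginal. There is an algorithm that runs in time $\poly(d,K,1/\eps,\log W)$ and with high probability outputs $h$ such that
\[
\Ltwo(h)\le(1+\gamma)\opt+(2+\gamma)\eta+\eps .
\]
\end{theorem}

The degree of the polynomial depends on $\rho,\gamma,k$, and $h$ is not itself a SIM. The full statement, Theorem~\ref{thm:main}, also covers Boolean functions of $k$ halfspaces and gives a guarantee that holds under every marginal. Since $W$ enters only through its logarithm, on the cube we learn all monotone links into $[0,1]$, including discontinuous ones, in time $\poly(d/\eps)$. Appendix~\ref{app:remarks} explains this and treats unbounded labels.

The small-ball bound cannot be replaced by bounds on two-dimensional densities.

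\begin{theorem}[Hardness for Well-Behaved Marginals]\label{thm:hard}
Assume that random XOR formulas are hard to refute, in the sense of~\cite[Assumption 1.1]{Dan16}. For no constant $C$ is there a $\poly(d,W,1/\eps)$-time algorithm, proper or not, with loss $C\,\opt+\eps$ for monotone $1$-Lipschitz links under all well-behaved marginals with suitable absolute parameters. This holds even if the link is known, $\eta=0$, and the marginal is subgaussian.
\end{theorem}

So the question of~\cite{ZWDD24} has a negative answer for the class of marginals studied there.

\subsection{Technical Overview}

We reduce regression to weighted classification and apply boosting. It then suffices to compete with halfspaces up to a \emph{constant} additive error, provided we can do so under every reweighting $\nu$ of the sample by a factor of at most $1/\eps$. With $L\approx\log(dK/\eps)$, we can afford to guess $O(L)$ bits about the target. The obstacle is that much of $\nu$ may lie extremely close to the target hyperplane.

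\begin{example}
Let $x$ be uniform on $\{\pm1\}^d$, and let $g(x)=M(x_1+x_2)+v\cdot x$ with $M$ huge. On half of the cube, the sign of $g$ is decided by a term that is invisible at the scale of $\|\nabla g\|$. Now move each point of the cube by an arbitrary tiny vector. The distribution stays spread, and on that half the sign of $x_1+x_2$ can be made any function of the original point. A learner has to locate this direction very precisely.
\end{example}

On the cube, such directions are close to sparse vectors. A general spread distribution has no preferred coordinates, and $\nu$ creates further such directions. We show that they can nevertheless be approximated by a list of size $e^{O(L)}$, and that the list can be computed.

We search with constant-degree pseudo-distributions over the unknown vector $v$. Call one \emph{stable} if its covariance has small operator norm and every bounded quadratic form has small variance. If the pseudo-distribution maximizing an entropy-like potential is unstable, we ask a question about $v$ with $O(1)$ possible answers. Every answer lowers the potential by a constant, so $O(L)$ questions lead to stability. Our central limit theorem says that, under a stable pseudo-distribution, $v\cdot x$ behaves like a Gaussian for all but an $O(e^{-L})$ fraction of the points $x$. A Gaussian concentrates near a point only if its variance is small. The small-ball bound then forces the pseudo-distribution to be concentrated near its mean, which identifies $v$.

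This handles one scale. A maximum-volume argument finds a subspace of dimension $O(L)$ that lets us skip to the next scale carrying constant mass. After constantly many scales, every halfspace has a constant margin once one feature from a short list is added.

\paragraph{Technical Comparison to Prior Work} Boosting against dense reweightings is the framework of~\cite{DKM26}, whose weak learner partitions space using log-concavity. We use the booster of~\cite{KK09} and a threshold reduction in the style of~\cite{LZ05}. Gaussian comparison was brought to sum-of-squares algorithms in~\cite{DHPT25}, to bound moments up to constant factors. We need their values up to a small additive error. For this we combine van Handel's comparison theorem~\cite{vH25} with a coupling from the work of Hua, Song and Tudose~\cite{HST26}. For Gaussian $x$ and true distributions, the limit theorem goes back to Sudakov and to Diaconis and Freedman~\cite{DF84}. Entropy maximization and conditioning of pseudo-distributions are established tools~\cite{LRS15,BKS17}.

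\section{Preliminaries}

\paragraph{Basic Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $[t]_T$ for $t$ clipped to $[-T,T]$, and $\sign(0)=1$. Throughout, $G$ is a standard Gaussian vector and $\zeta$ is a standard Gaussian scalar. A distribution is \emph{strongly log-concave} if it has a log-concave density with respect to the law of $G$.

\paragraph{Asymptotic Notation} A \emph{constant}, including one hidden by $O(\cdot)$ or $\Omega(\cdot)$, may depend on $\rho,\gamma,k$ and on accuracy parameters already fixed. An \emph{absolute} constant depends on nothing. We fix an integer $L\ge\log(d+2)$ and a number $\Lambda\ge2$. No constant depends on $d$, $L$ or $\Lambda$. We count real arithmetic operations and solve convex programs approximately by the ellipsoid method.

\paragraph{Rare Sets and Witnesses} A set is \emph{rare} if it has probability at most $4e^{-L}$ under every $\rho$-spread distribution. Put $s_0=3/\rho$ and $m=2\lceil2L/\rho\rceil$. Choose a constant $\delta_0\le1/6$ such that the binary entropy of $2\delta_0$ is at most $\rho/4$ nats.

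\begin{lemma}\label{lem:rare}
The following sets are rare.
\begin{enumerate}
\item[(i)] $\{\|x\|^2>dL\}$, and $\{\|\Pi x\|^2>11L\}$ for a projection $\Pi$ of rank $L$.
\item[(ii)] $\{x^\top\Sigma x\le\rho^2\tr\Sigma/2\}$, where $\Sigma\succeq0$ and $\tr\Sigma\ge(2L/\rho)\|\Sigma\|>0$.
\item[(iii)] The set of $x$ with $|g_j(x)|>1$ for at most $2\delta_0m$ indices $j$, where $g_1,\dots,g_m$ are affine and each gradient is at distance at least $s_0$ from the span of the others.
\end{enumerate}
\end{lemma}

The letter $\nu$ denotes a distribution on at most $n$ sample points, each of norm at most $\sqrt{dL}$. A \emph{witness} is a set of sample points of $\nu$-mass $\Omega(1/d)$ that lies in a rare set from Lemma~\ref{lem:rare} or Lemma~\ref{lem:clt}. We say that we can \emph{efficiently compute} an object if, in time $(ne^L\log\Lambda)^{O(1)}$, we can output \emph{either that object or a witness}. With this convention our subroutines need no further assumption on $\nu$. Randomized steps are repeated, and their outputs pooled, until the total failure probability is negligible.

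\paragraph{Pseudo-Expectations} Let $r\ge2$. A \emph{pseudo-expectation} of degree $2r$ is a linear functional $\pE$ on polynomials in $v\in\R^d$ of degree at most $2r$ such that $\pE1=1$, $\pE p^2\ge0$, and $\pE(1-\|v\|^2)p^2\ge0$ whenever the degrees allow. It satisfies the Cauchy--Schwarz inequality. We write
\[
c=\pE v,\qquad \tv=v-c,\qquad \Sigma=\pE\,\tv\tv^\top .
\]
Then $\|c\|^2+\tr\Sigma\le1$ and $\pE\|\tv\|^{2r}\le4^r$. We use three cited results.

\begin{fact}[\cite{vH25}]\label{fact:vh}
There is an absolute constant $C_1\ge1$ such that, if $x$ satisfies the first condition of Definition~\ref{def:spread}, then $\E f(x-\E x)\le\E f(C_1G)$ for every convex $f$.
\end{fact}

\begin{fact}[\cite{Caf00,Har04}]\label{fact:slc}
A centered strongly log-concave vector $R$ has the law of $\mathsf T(G)$ for a $1$-Lipschitz map $\mathsf T$. It satisfies $\E f(R)\le\E f(G)$ for every convex $f$.
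\end{fact}

\begin{fact}[\cite{NRV14}]\label{fact:nrv}
Given a real bilinear form on $d\times d$ matrices, one can find in polynomial time a pair that maximizes it over $\|B\|,\|B'\|\le1$ up to an absolute factor $C_2$.
\end{fact}

\paragraph{Organization} Section~\ref{sec:struct} proves the structural result and Section~\ref{sec:alg} derives the learner. The appendices contain the examples, the proof of Lemma~\ref{lem:rare}, and the proof of Theorem~\ref{thm:hard}.

\section{Main Structural Result: Constant Margin up to a Short List}\label{sec:struct}

\begin{proposition}[Margin up to a List]\label{prop:margin}
For every $\alpha\in(0,1/2)$ there are constants $\beta,T>0$ for which we can efficiently compute a list $\mathcal F$ of functions $a:\R^d\to[-T,T]$ with the following property. For every affine $g$ with $\|\nabla g\|\le\Lambda$, there are $a\in\mathcal F$ and $v\in\R^d$ such that $\|v\|\le1$, $\E_\nu(v\cdot x)^2\le12$, and
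\[
\nu\big(|g(x)|\ge1\ \text{ and }\ \sign(g(x))\,(a(x)+v\cdot x)<\beta\big)\le4\alpha .
\]
Each $a$ is evaluated using $O(1)$ affine functions and comparisons.
\end{proposition}

We prove the central limit theorem in Section~\ref{sec:clt} and turn it into a search procedure in Section~\ref{sec:cover}. Section~\ref{sec:decode} applies the search to affine functions that nearly vanish on a constant fraction of $\nu$. Section~\ref{sec:proof} completes the proof.

\subsection{A Central Limit Theorem for Stable Pseudo-Expectations}\label{sec:clt}

For $\theta\in(0,1]$, call $\pE$ \emph{$\theta$-stable} if
\[
\|\Sigma\|\le\theta/L\qquad\text{and}\qquad \pE\big(\tv^\top B\tv-\tr(B\Sigma)\big)^2\le\theta\quad\text{whenever }\|B\|\le1 .
\]
Define
\[
m_j(z)=\pE(\tv\cdot z)^j,\qquad N(z)=m_2(z)^{1/2}+r^{-1/2}m_{2r}(z)^{1/(2r)} .
\]
Each $m_{2j}$ is convex, since its second directional derivatives are pseudo-expectations of squares. It is also nonnegative, even and homogeneous. Hence $N$ is a seminorm. In this subsection $O(\cdot)$ hides absolute constants, and $O_r(\cdot)$ hides factors depending only on $r$.

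\begin{lemma}[Central Limit Theorem]\label{lem:clt}
There are an absolute constant $C_0$ and numbers $A_r$ such that, for every $\theta$-stable pseudo-expectation of degree $2r$, the following hold for all $x$ outside a rare set.
\begin{enumerate}
\item[(a)] Some $z$ with $\|z-x\|\le C_0\sqrt L$ has $N(z)\le C_0$.
\item[(b)] Every $z$ with $\|z-x\|\le C_0\sqrt L$ and $N(z)\le2C_0$ satisfies
\begin{equation}\label{eq:gauss}
\big|m_j(z)-m_2(z)^{j/2}\,\E\zeta^j\big|\le A_r\sqrt\theta\qquad(1\le j\le r).
\end{equation}
\end{enumerate}
\end{lemma}

The plan is to complete a multiple of $x$ to a standard Gaussian by adding strongly log-concave noise. We show that the noise acts on the moments $m_j$ like convolution with a Gaussian, and then deconvolve. The first step uses the coupling of~\cite{HST26}, for which we include a proof.

\begin{claim}\label{clm:couple}
Let $X$ take finitely many values $x_i$, with probabilities $p_i>0$. Suppose $\E f(2X)\le\E f(G)$ for all convex $f$. Then there are centered strongly log-concave vectors $R_i$ such that the mixture of the laws of $x_i+R_i$, with weights $p_i$, is the law of $G$.
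\end{claim}

\begin{proof}
For a tuple of affine functions $\ell=(\ell_i)$, put
\[
J(\ell)=\E\log\sum_ie^{\ell_i(G)}-\sum_ip_i\ell_i(x_i).
\]
The hypothesis forces $\E X=0$, so adding one affine function to all the $\ell_i$ does not change $J$. Restrict to the subspace $\sum_ip_i\ell_i=0$, and let $f=\max_i\ell_i\ge0$. On this subspace,
\[
\sum_ip_i\ell_i(x_i)=\tfrac12\sum_ip_i\ell_i(2x_i)\le\tfrac12\E f(2X)\le\tfrac12\E f(G).
\]
Thus $J(\ell)\ge\frac12\E f(G)$. The right side is continuous, positively homogeneous in $\ell$, and positive for $\ell\ne0$. So $J$ has a global minimizer.

At the minimizer let $\pi_i=e^{\ell_i}/\sum_je^{\ell_j}$. Stationarity gives $\E\pi_i(G)=p_i$ and $\E[G\pi_i(G)]=p_ix_i$. Each $\pi_i$ is log-concave and $\sum_i\pi_i=1$. Let $x_i+R_i$ have density $\pi_i/p_i$ with respect to the law of $G$.
\end{proof}

We need two elementary estimates. Nonnegative binary forms and nonnegative univariate polynomials are sums of squares. Therefore, for $a+b\le r$,
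\begin{equation}\label{eq:mixed}
\pE(\tv\cdot z)^{2a}(\tv\cdot z')^{2b}\le m_{2(a+b)}(z)+m_{2(a+b)}(z')\le2+m_{2r}(z)+m_{2r}(z').
\end{equation}
Next, factor $\tv\cdot(z-z')$ out of $(\tv\cdot z)^j-(\tv\cdot z')^j$. Cauchy--Schwarz, \eqref{eq:mixed} and $\|\Sigma\|\le\theta/L$ give, for $j\le r$,
\begin{equation}\label{eq:move}
N(z),N(z')=O(1),\ \ \|z-z'\|=O(\sqrt L)\quad\Longrightarrow\quad|m_j(z)-m_j(z')|=O_r(\sqrt\theta).
\end{equation}

\begin{claim}\label{clm:conv}
Let $R$ be centered and strongly log-concave. Then $\E N(R)\le3$. Moreover, there is $s\in[0,1]$ such that, for every fixed $z$ with $N(z)=O(1)$ and every $j\le r$,
\[
\E\Big|m_j(z+R)-\sum_{b=0}^j\binom jbm_{j-b}(z)\,s^b\,\E\zeta^b\Big|=O_r(\sqrt\theta).
\]
\end{claim}

\begin{proof}
By Fact~\ref{fact:slc}, $\E m_2(R)\le1$ and $\E m_{2r}(R)\le(2r-1)!!\,\pE\|\tv\|^{2r}\le(4r)^r$. This gives $\E N(R)\le3$.

For $a+b\le r$ let $F_{a,b}(R)=\pE(\tv\cdot z)^a(\tv\cdot R)^b$. For $b\ge1$, Cauchy--Schwarz gives
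\[
\|\nabla F_{a,b}(R)\|^2\le b^2\|\Sigma\|\,\pE(\tv\cdot z)^{2a}(\tv\cdot R)^{2b-2}.
\]
Write $R=\mathsf T(G)$ with $\mathsf T$ $1$-Lipschitz. The Gaussian Poincar\'e inequality and \eqref{eq:mixed} show that $F_{a,b}(R)$ has variance $O_r(\theta)$.

To compute its mean we use a Stein kernel. Let $t$ be uniform on $[0,1]$, let $G_t$ be a $t$-correlated copy of $G$, and put $\tau=D\mathsf T(G_t)\,D\mathsf T(G)^\top$. Then $\|\tau\|\le1$. The identity $\mathrm{Cov}(f_1(G),f_2(G))=\E[\nabla f_1(G_t)\cdot\nabla f_2(G)]$ gives, for $b\ge2$,
\[
\E(\tv\cdot R)^b=(b-1)\,\E\big[(\tv^\top\tau\tv)(\tv\cdot R)^{b-2}\big].
\]
This is an identity of polynomials in $\tv$. Multiply it by $(\tv\cdot z)^a$ and apply $\pE$. By stability, Cauchy--Schwarz and \eqref{eq:mixed}, replacing $\tv^\top\tau\tv$ by $\tr(\tau\Sigma)$ costs $O_r(\sqrt\theta)$. Put $s^2=\E\tr(\tau\Sigma)=\E m_2(R)\in[0,1]$. Using $|\tr(\tau\Sigma)|\le1$ and the variance bound,
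\[
\E F_{a,b}=(b-1)\E[\tr(\tau\Sigma)F_{a,b-2}]+O_r(\sqrt\theta)=(b-1)s^2\,\E F_{a,b-2}+O_r(\sqrt\theta).
\]
Since $F_{a,0}=m_a(z)$ and $\E F_{a,1}=0$, induction gives $\E F_{a,b}=m_a(z)s^b\E\zeta^b+O_r(\sqrt\theta)$. The claim follows from the variance bound and $m_j(z+R)=\sum_b\binom jbF_{j-b,b}(R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $x$ be $\rho$-spread, so $\|\E x\|\le1$. Let $x^\circ$ be its conditional expectation on a finite partition, chosen so that $\Pr[\|x-x^\circ\|>1]\le e^{-L}$. By Jensen's inequality and Fact~\ref{fact:vh}, Claim~\ref{clm:couple} applies to $X=(x^\circ-\E x)/(2C_1)$.

Apply Claim~\ref{clm:conv} with $R=G$ and $z=0$. By Markov's inequality, there are $\sigma\in[0,1]$ and a closed set $\mathcal T$ of Gaussian measure at least $1/2$ on which
\[
N(g)\le12\qquad\text{and}\qquad m_j(g)=\sigma^j\E\zeta^j+O_r(\sqrt\theta)\quad(j\le r).
\]
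Its $\sqrt{2L}$-neighborhood $\mathcal T^+$ has Gaussian measure at least $1-e^{-L}$. So, with probability at least $1-3e^{-L}$, we have $\|x-x^\circ\|\le1$ and the value $x_i$ of $X$ satisfies $\Pr[x_i+R_i\in\mathcal T^+]\ge1/2$. Fix such an $x$.

For (a), note that $N(R_i)\le24$ with probability at least $7/8$. Hence there are a value $R$ of $R_i$ and a point $g\in\mathcal T$ with $N(R)\le24$ and $\|x_i+R-g\|\le\sqrt{2L}$. The point $z=2C_1(g-R)$ satisfies (a) with $C_0=72C_1$.

For (b), fix any $z$ as in the statement and put $z'=z/(2C_1)$. We can choose $R$ and $g$ as before so that, in addition, the errors in Claim~\ref{clm:conv} for $z'$ are all $O_r(\sqrt\theta)$, since this too has probability at least $7/8$. Now $\|z'+R-g\|=O(\sqrt L)$, and \eqref{eq:move} gives
\[
\sum_{b=0}^j\binom jbm_{j-b}(z')\,s^b\,\E\zeta^b=\sigma^j\E\zeta^j+O_r(\sqrt\theta)\qquad(j\le r).
\]
In other words, $e^{s^2t^2/2}\sum_{j\le r}m_j(z')t^j/j!$ and $e^{\sigma^2t^2/2}$ have the same coefficients through order $r$, up to $O_r(\sqrt\theta)$. Multiply both series by $e^{-s^2t^2/2}$. The quadratic coefficient gives $m_2(z')=\sigma^2-s^2+O_r(\sqrt\theta)$. The remaining coefficients then give \eqref{eq:gauss} for $z'$, and homogeneity gives it for $z$.
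\end{proof}

\subsection{Covering the Good Directions by Gaussians}\label{sec:cover}

\begin{lemma}[Gaussian Cover]\label{lem:cover}
For each sample point $x$, let $\varphi_x:\R\to[-1,1]$ be an efficiently evaluable $\Gamma$-Lipschitz function, where $\Gamma$ is a constant. Put $P(v)=\E_\nu\varphi_x(v\cdot x)$. Given $b\in[-1,1]$ and a constant $\xi\in(0,1)$, we can efficiently compute a list of pairs $(c,\Sigma)$ such that:
\begin{enumerate}
\item[(a)] every pair has $\|c\|\le1$, $\|\Sigma\|\le\xi/L$, and $\E_{v\sim\mathcal N(c,\Sigma)}P(v)\ge b-\xi$;
\item[(b)] every $v$ with $\|v\|\le1$ and $P(v)\ge b$ satisfies $\|v-c\|^2\le8\tr\Sigma+\xi$ for some pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_1=\xi/10$. We choose the degree $r$ first, then a sufficiently small constant $\theta\le\xi$, and we set $\lambda=L/\theta$.

\medskip\noindent\textbf{Choice of degree.} Let $\varphi:\R\to[-1,1]$ be $\Gamma$-Lipschitz. Convolve it with a rescaled probability density that has a finite first moment and compactly supported Fourier transform. This gives $\bar\varphi$ within $\xi_1/3$ of $\varphi$. By Bernstein's inequality, $|\bar\varphi^{(j)}|\le H^j$ for all $j$, with $H=O(\Gamma/\xi_1)$. For even $r$, let $p(t)$ be the Taylor polynomial of $\bar\varphi$ at $0$ of degree $r-1$, plus $(Ht)^r/r!+\xi_1/3$. Then $\varphi\le p\le\varphi+2(Ht)^r/r!+2\xi_1/3$. Since $C_0$ does not depend on $r$, a large constant $r$ gives
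\begin{equation}\label{eq:sandwich}
p\ge\varphi,\qquad \E p(s\zeta)\le\E\varphi(s\zeta)+\xi_1\quad(0\le s\le2C_0).
\end{equation}
The coefficients of $p$ are bounded by a constant.

\medskip\noindent\textbf{The potential.} Put $\hat v=(1,v)/\sqrt2$. The matrix $\pE\,\hat v^{\otimes r}(\hat v^{\otimes r})^\top$ is positive semidefinite with trace at most $1$. Append one diagonal entry to make the trace $1$, and call the result $M$. Define
\[
\Psi(\pE)=-\tr(M\log M)+\log\det(I+\lambda\Sigma)+\lambda\tr\Sigma .
\]
All three terms are nonnegative, and
\begin{equation}\label{eq:range}
\Psi(\pE)\le r\log(d+2)+2\lambda\tr\Sigma=O(L).
\end{equation}
The average of $\pE$ and $\pE'$ has covariance $(\Sigma+\Sigma')/2+(c-c')(c-c')^\top/4$. Together with the quantum Pinsker inequality, this gives
\begin{equation}\label{eq:gap}
\Psi\Big(\frac{\pE+\pE'}2\Big)-\frac{\Psi(\pE)+\Psi(\pE')}2\ \ge\ \frac{\|M-M'\|_{\rm tr}^2}8+\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}+\frac{\lambda\|c-c'\|^2}4 .
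\end{equation}
Here $\|\cdot\|_{\rm tr}$ is the trace norm, and $\mu_i$ are the eigenvalues of $(I+\lambda\Sigma')^{-1}(I+\lambda\Sigma)$. Every term on the right is nonnegative. In particular, $\Psi$ is concave.

\medskip\noindent\textbf{The search tree.} Each node is a convex set of degree-$2r$ pseudo-expectations. The root contains all of them, and a child adds one linear inequality. A vector $v$ with $\|v\|\le1$ and $P(v)\ge b$ is \emph{live} at a node if evaluation at $v$ belongs to the node. At a nonempty node, compute a maximizer $\pE$ of $\Psi$ and use the first case that applies. Below, $c$ and $\tv=v-c$ refer to $\pE$, while $\pE'$ ranges over the child.

\smallskip\noindent\textbf{Case 1:} $\|\Sigma\|>1/\lambda$. Let $e$ be a top unit eigenvector and $t=1/(2\sqrt\lambda)$. Create three children, with constraints
\[
\pE'(e\cdot\tv)\ge t,\qquad\pE'(e\cdot\tv)\le-t,\qquad\pE'(e\cdot\tv)^2\le t^2 .
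\]
In the first two, the last term of \eqref{eq:gap} is at least $1/16$. In the third, some $\mu_i$ is at least $8/5$.

\smallskip\noindent\textbf{Case 2:} We find $B$ with $\|B\|\le1$ such that $\tv^\top B\tv$ has variance at least $\theta'=\theta/C_2$ under $\pE$. We look for $B$ by applying Fact~\ref{fact:nrv} to the covariance of $\tv^\top B\tv$ and $\tv^\top B'\tv$. By Cauchy--Schwarz, one of the two returned matrices works if any variance exceeds $\theta$. For each $t$ in a grid of $[-4,4]$ with spacing at most $\sqrt{\theta'}$, create the child
\[
\pE'(\tv^\top B\tv-t)^2\le\theta'/4 .
\]
Under $\pE$ the same polynomial has value at least $\theta'$. Both $\tv^\top B\tv-t$ and $1$ are quadratic forms in $\hat v$ of operator norm at most $12$. So the polynomial is a quadratic form in $\hat v^{\otimes r}$ of operator norm at most $12^r$, and $\|M-M'\|_{\rm tr}=\Omega(1)$.

\smallskip\noindent\textbf{Case 3:} Otherwise $\pE$ is $\theta$-stable. For each $x$, find $z_x$ that minimizes $N$, up to an additive $C_0$, over $\|z-x\|\le C_0\sqrt L$. Call $x$ \emph{regular} if $N(z_x)\le2C_0$ and $z_x$ satisfies \eqref{eq:gauss}. All irregular points lie in the rare set of Lemma~\ref{lem:clt}. If their mass exceeds $\xi_1$, return them as a witness.

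For regular $x$, let $p_x$ satisfy \eqref{eq:sandwich} for the function $t\mapsto\varphi_x(c\cdot x+t)$, and put
\[
Q_x(v)=p_x(\tv\cdot z_x)+\xi_1+\frac{\Gamma^2}{\xi_1}\big(\tv\cdot(x-z_x)\big)^2 .
\]
For irregular $x$ put $Q_x=1$. Let $Q=\E_\nu Q_x$. By the Lipschitz bound, $Q\ge P$ everywhere. For regular $x$ we have $(x-z_x)^\top\Sigma(x-z_x)\le C_0^2\theta$. So \eqref{eq:gauss} and \eqref{eq:sandwich} give
\[
\pE Q_x\le\E\varphi_x\big(c\cdot x+m_2(z_x)^{1/2}\zeta\big)+2\xi_1+O(\sqrt\theta)\le\E_{v\sim\mathcal N(c,\Sigma)}\varphi_x(v\cdot x)+2\xi_1+O(\sqrt\theta),
\]
with hidden constants independent of $\theta$. The irregular points contribute a further error of at most $2\xi_1$. For small $\theta$, therefore, $\pE Q\le\E_{\mathcal N(c,\Sigma)}P+\xi/2$.

If $\pE Q\ge b-\xi/2$, output $(c,\Sigma)$ and make the node a leaf. This ensures (a). Otherwise create a single child, with constraint $\pE'Q\ge b$. The coefficients of $Q$ have total size $(dL)^{O(1)}$, so $\|M-M'\|_{\rm tr}\ge(dL)^{-O(1)}$ in that child.

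\medskip\noindent\textbf{Size of the tree.} If $\pE'$ lies in a child, then $(\pE+\pE')/2$ lies in the parent and has potential at most $\Psi(\pE)$. Hence $\Psi(\pE)-\Psi(\pE')$ is at least twice the right side of \eqref{eq:gap}. The maximum of $\Psi$ thus drops by $\Omega(1)$ in Cases 1 and 2, and by $(dL)^{-O(1)}$ in Case 3. By \eqref{eq:range}, each path has $O(L)$ branching nodes and $(dL)^{O(1)}$ other nodes. Each node has $O(1)$ children, so the tree has $e^{O(L)}$ nodes.

\medskip\noindent\textbf{Covering.} In each case, a vector that is live at an internal node is live at one of its children. So it is live at an output leaf. Let $\pE'$ be evaluation at this vector $v$. At the leaf,
\[
\frac\lambda4\|v-c\|^2\le\Psi\Big(\frac{\pE+\pE'}2\Big)\le\Psi(\pE)\le rL+2\lambda\tr\Sigma .
\]
This gives $\|v-c\|^2\le8\tr\Sigma+4r\theta$, which proves (b) for small $\theta$.

Inverse-polynomial precision suffices in all these steps. Loosen each added inequality by an amount much smaller than the gaps above. A node with a live vector then contains a ball of inverse-polynomial radius, as one sees by mixing evaluation at that vector with a little of the uniform distribution on the unit ball. Nodes with no such ball can be dropped.
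\end{proof}

\subsection{Decoding Affine Functions That Nearly Vanish}\label{sec:decode}

Let $U$ be the span of the eigenvectors of $\E_\nu xx^\top$ with eigenvalue above $12$. Suppose $\dim U\ge L$, and let $\Pi$ project onto $L$ of them. Since $\E_\nu\|\Pi x\|^2>12L$ and $\|x\|^2\le dL$, the set $\{\|\Pi x\|^2>11L\}$ has mass at least $1/d$ and gives a witness. So we may assume
\begin{equation}\label{eq:U}
\dim U<L,\qquad\E_\nu(v\cdot x)^2\le12\|v\|^2\quad\text{for }v\perp U .
\end{equation}
For two functions, let $\Delta(g,g')=\E_\nu|[g]_1-[g']_1|$. In the next two lemmas, $V\supseteq U$ is a given subspace of dimension at most $L+m$. For affine $g$, let $v_g$ be the component of $\nabla g$ orthogonal to $V$. Call $g$ \emph{admissible} if $\|\nabla g\|\le\Lambda$ and $\|v_g\|\le1$.

The part of $g$ along $V$ may be enormous, but it can be guessed.

\begin{lemma}\label{lem:net}
For every $\alpha\in(0,1)$ there is a constant $T$ for which we can efficiently compute a list of affine functions, with gradients in $V$ of norm at most $\Lambda$, as follows. For every admissible $g$, some listed $a$ satisfies $\Delta(g,a+v_g\cdot x)\le\alpha$ and $\Delta(g,[a]_T+v_g\cdot x)\le\alpha$.
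\end{lemma}

\begin{proof}
Let $\alpha'=\alpha/5$ and $T=1+\sqrt{12/\alpha'}$. For affine $a,a'$ with gradients in $V$, the set $\{|[a]_T-[a']_T|>\alpha'\}$ is a Boolean combination of $O(1)$ halfspaces with normals in $V$. These sets have VC dimension $O(L)$. By the $\varepsilon$-net theorem~\cite{HW87}, with probability at least $1/2$ a sample of $O(L)$ points from $\nu$ meets every such set of mass above $\alpha'$.

Enumerate the $e^{O(L)}$ assignments of values from an $\alpha'/4$-grid of $[-T,T]$ to these points. For each, look for $a$ with $\nabla a\in V$ and $\|\nabla a\|\le\Lambda$ whose clipped values match to within $\alpha'/2$. This is a convex feasibility problem. For the assignment nearest to the clipped values of $a'=g-v_g\cdot x$, we find $a$ with $|[a]_T-[a']_T|\le\alpha'$ outside mass $\alpha'$. By \eqref{eq:U}, $|v_g\cdot x|\le T-1$ outside a further mass $\alpha'$. At such points, $[t+v_g\cdot x]_1=[[t]_T+v_g\cdot x]_1$ for every $t$. Both distances are therefore at most $5\alpha'$.
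\end{proof}

If $g$ nearly vanishes on a constant fraction of $\nu$, then the rest of $g$ can be guessed as well.

\begin{lemma}[List Decoding]\label{lem:decode}
For every $\alpha\in(0,1)$ there is $\beta(\alpha)\in(0,1/2]$, depending only on $\alpha$ and $\rho$, for which we can efficiently compute a list of affine functions, with gradients of norm at most $\Lambda+1$, as follows. If $g$ is admissible and $\nu(|g|\le\beta(\alpha))\ge\alpha$, then some listed $g'$ satisfies $\Delta(g,g')\le\alpha$ and $\|v_g-v_{g'}\|\le\alpha$.
\end{lemma}

\begin{proof}
Put $\omega=\alpha^2/432$, $\xi=\rho\omega/2$, and $\beta=\alpha\rho\sqrt\omega/12$. Let $\varphi$ be the trapezoid that equals $1$ on $[-\beta,\beta]$ and vanishes outside $[-2\beta,2\beta]$. Apply Lemma~\ref{lem:net} with accuracy $\alpha\beta/4$. For each listed $a$, apply Lemma~\ref{lem:cover} to
\[
P_a(v)=\E_\nu\varphi(a(x)+v\cdot x),\qquad b=3\alpha/4 .
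\]
For each output $(c,\Sigma)$, list $g'=a+c^\perp\cdot x$, where $c^\perp$ is the projection of $c$ onto $V^\perp$.

Every output has $\E_{\mathcal N(c,\Sigma)}P_a\ge\alpha/2$. For fixed $x$, the Gaussian expectation of $\varphi(a(x)+v\cdot x)$ is at most $2\beta/\sqrt{x^\top\Sigma x}$. Hence
\[
x^\top\Sigma x\le(8\beta/\alpha)^2\le\rho^2\omega/2
\]
on a set of $\nu$-mass at least $\alpha/4$. If $\tr\Sigma\ge\omega$, then $\tr\Sigma\ge(2L/\rho)\|\Sigma\|$, and this set is a witness by Lemma~\ref{lem:rare}(ii). So we may assume that every output has $\tr\Sigma<\omega$.

Let $g$ be as in the statement, and take its $a$ from Lemma~\ref{lem:net}. Since $\varphi$ is $1/\beta$-Lipschitz and $\varphi(t)=\varphi([t]_1)$, we have $P_a(v_g)\ge3\alpha/4$. So some output has $\|v_g-c^\perp\|^2\le\|v_g-c\|^2\le9\omega=\alpha^2/48$. By \eqref{eq:U}, $\Delta(g,g')\le\alpha\beta/4+\alpha/2\le\alpha$.
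\end{proof}

The next lemma finds a subspace $V$ such that, on a given set, a constant fraction of the values of $g$ are at least of order $\dist(\nabla g,V)$.

\begin{lemma}[Finding the Scale]\label{lem:scale}
For every $\alpha\in(0,1)$ there is a constant $\beta_0\in(0,1/2]$ with the following property. Given a set $E$ with $\nu(E)\ge\alpha$, we can efficiently compute $V\supseteq U$ of dimension at most $L+m$ such that every affine $g$ with $\|\nabla g\|\le\Lambda$ and $\dist(\nabla g,V)=1$ satisfies $\nu(|g|>\beta_0\mid E)>\beta_0$.
\end{lemma}

\begin{proof}
Let $\alpha'=\alpha\delta_0/(16s_0)$ and $\beta_0=\min\{\beta(\alpha'),\delta_0/(16s_0)\}$. Call an affine function \emph{thin} if $\nu(|g|>1\mid E)\le\delta_0$. We maintain a collection of thin functions, initially empty. Let $V$ be spanned by $U$ and their gradients. Repeat the following steps.
\begin{enumerate}
\item Run Lemma~\ref{lem:decode} with accuracy $\alpha'$. Look for a listed $g'$ such that $\|v_{g'}\|\ge1/2$ and $4s_0g'$ is thin. If there is none, output $V$. Otherwise add $4s_0g'$ to the collection.
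\item While some gradient is at distance less than $s_0$ from the span of the others, remove its function.
\item If $m$ functions remain, return the sample points in the set of Lemma~\ref{lem:rare}(iii). By Markov's inequality they have mass at least $\alpha/2$, so they form a witness.
\end{enumerate}
Consider the volume of the parallelepiped spanned by the gradients divided by $s_0$, with value $1$ for the empty collection. Each addition at least doubles it, and each removal increases it. It never exceeds $(4\Lambda+4)^m$. So there are $O(L\log\Lambda)$ iterations.

Suppose $g$ violates the conclusion for the output $V$. Then $\nu(|g|\le\beta_0)\ge\alpha/2\ge\alpha'$. So the last list contains $g'$ with $\|v_{g'}\|\ge1/2$ and
\[
\E_\nu\big[\,|[g']_1|\ \big|\ E\big]\le2\beta_0+\alpha'/\alpha\le\delta_0/(4s_0).
\]
By Markov's inequality $4s_0g'$ is thin, which contradicts termination.
\end{proof}

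\subsection{Proof of Proposition~\ref{prop:margin}}\label{sec:proof}

Take $\beta_0$ from Lemma~\ref{lem:scale}, and put
\[
D=\lceil(2/\beta_0)\log(1/\alpha)\rceil,\qquad\alpha_1=\alpha\beta_0^2/(4D),\qquad\beta_1=\beta(\alpha_1).
\]
We describe a sequence of choices for a fixed $g$, starting from $E_0=\R^d$. The algorithm will try all choices.

If $\nu(E_j)<\alpha$, stop, with $a=0$ on $E_j$ and $v=0$. Otherwise let $V_j$ be given by Lemma~\ref{lem:scale} for $E_j$. Put $\sigma_j=\max\{1,\dist(\nabla g,V_j)\}$. Then $g_j=g/\sigma_j$ is admissible for $V_j$.

\smallskip\noindent\textbf{Case 1:} $\sigma_j=1$ or $\nu(|g_j|\le\beta_1)<\alpha_1$. Outside mass $\alpha_1$, the inequality $|g|\ge1$ implies $|g_j|\ge\beta_1$. Lemma~\ref{lem:net}, with accuracy $\alpha\beta_1/2$, gives a listed $a'$ and a constant $T'$. Stop, with $a=[a']_{T'}$ on $E_j$ and $v=v_{g_j}$. By Markov's inequality, $\sign(g)(a+v\cdot x)\ge\beta_1/2$ on $E_j\cap\{|g|\ge1\}$, outside mass $2\alpha$.

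\smallskip\noindent\textbf{Case 2:} Otherwise $\dist(\nabla g_j,V_j)=1$, and Lemma~\ref{lem:decode} lists some $g_j'$ with $\Delta(g_j,g_j')\le\alpha_1$. Continue with
\[
E_{j+1}=E_j\cap\{|g_j'|\le\beta_0/2\}.
\]
The set $B_j=\{|[g_j]_1-[g_j']_1|\ge\beta_0/2\}$ has mass at most $2\alpha_1/\beta_0=\alpha\beta_0/(2D)$. Outside $B_j$, the signs of $g$ and $g_j'$ agree on $E_j\setminus E_{j+1}$, and no point with $|g_j|>\beta_0$ belongs to $E_{j+1}$. Lemma~\ref{lem:scale} therefore gives
\[
\nu(E_{j+1})\le(1-\beta_0)\nu(E_j)+\nu(B_j)\le(1-\beta_0/2)\,\nu(E_j).
\]

It follows that we stop by step $D$. Put $T=\max\{T',1+\sqrt{12/\alpha}\}$, and define $a=T\sign(g_j')$ on each earlier set $E_j\setminus E_{j+1}$. On these sets $\sign(g)(a+v\cdot x)\ge1$, unless $x\in\bigcup_jB_j$ or $|v\cdot x|>T-1$. Each of these two events has mass at most $\alpha$, the second by \eqref{eq:U}. This proves the margin bound with $\beta=\beta_1/2$.

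The function $a$ depends on $g$ only through at most $D+1$ choices from efficiently computed lists. Each list depends only on the earlier choices. Enumerating all such sequences produces $\mathcal F$. \qed

\section{Robust SIM Learning via List Decoding}\label{sec:alg}

We first solve a classification problem with labels $y\in\{\pm1\}$. A \emph{comparator} is a function $F(\sign g_1,\dots,\sign g_k)$, where $F$ is Boolean and the $g_i$ are affine with $\|\nabla g_i\|\le\Lambda$. It is \emph{charged} on $(x,y)$ if it mispredicts $y$ or some $|g_i(x)|$ is less than $1$. We assume $\gamma\le1$.

\subsection{Weak Learning}

\begin{lemma}\label{lem:weak}
There is a constant $\kappa\in(0,\gamma/4]$ with the following property. If some comparator is charged with $\nu$-probability at most $(1-\gamma)/2$, then we can efficiently compute a classifier $h$ with $\E_\nu[yh(x)]\ge\kappa$. It is evaluated using $O(1)$ affine functions and comparisons.
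\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:margin} with $\alpha=\gamma/(40k)$. Let $\ell_i=a_i+v_i\cdot x$ be the function it gives for $g_i$. Each $\ell_i$ has bounded second moment, so $\nu(|\ell_i|>T_1)\le\alpha$ for a constant $T_1$. On $[-T_1,T_1]^k$, let $\Phi(t)$ be the multilinear extension of $F$ evaluated at $([t_i/\beta]_1)_i$. Extend $\Phi$ by reflections to a periodic Lipschitz function. A Fej\'er mean $\bar\Phi$ of constant order is bounded by $1$ and lies within $\gamma/4$ of $\Phi$.

We have $y\Phi(\ell(x))=1$ with probability at least $(1+\gamma)/2-5k\alpha$. Hence $\E_\nu[y\bar\Phi(\ell)]\ge\gamma/2$. Expand $\bar\Phi$. For one of constantly many frequencies $\omega\in\R^k$, and some $\varphi\in\{\pm\cos,\pm\sin\}$, we get $\E_\nu[y\varphi(\omega\cdot\ell)]\ge2\kappa_0$ for a constant $\kappa_0>0$. Replace $\varphi(t)$ by $\varphi([t]_{T_2})$. For a large constant $T_2$, the correlation remains at least $\kappa_0$.

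For every choice of $a=(a_1,\dots,a_k)\in\mathcal F^k$, $\omega$ and $\varphi$, apply Lemma~\ref{lem:cover} to
\[
P(v)=\E_\nu\big[y\,\varphi(\omega\cdot a(x)+\|\omega\|_1\,v\cdot x)\big],\qquad b=\kappa_0,\quad\xi=\kappa_0/2 .
\]
For the right choice, the vector $\sum_i\omega_iv_i/\|\omega\|_1$ (or $0$, if $\omega=0$) has $P\ge\kappa_0$, so the output is nonempty. A draw from any output Gaussian has $P(v)\ge\kappa_0/4$ with probability at least $\kappa_0/4$. Finally, $\varphi$ has constant total variation, so it is a combination of threshold functions and constants with constant total weight. Some threshold of $\omega\cdot a(x)+\|\omega\|_1v\cdot x$, or its negation, therefore has constant correlation with $y$. We find it by sorting.
\end{proof}

\subsection{Boosting}

Give the examples costs $c_i\in[0,1]$. The \emph{cost} of a classifier is $1/n$ times the sum of $c_i$ over its mistakes. Let $\mathrm{opt}$ be the least such quantity for a comparator, counting every example on which it is charged. The next lemma is the booster of~\cite{KK09}.

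\begin{lemma}\label{lem:boost}
With $O(1/\eps)$ calls to Lemma~\ref{lem:weak}, we obtain either a classifier of cost at most $(1+\gamma)\mathrm{opt}+\eps$ or a witness containing $\Omega(\eps n/d)$ examples.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:weak} with $\gamma/3$ in place of $\gamma$. Start with $H=0$. Give example $i$ the weight $c_i\min\{1,e^{-y_iH(x_i)}\}/n$, and let $Z$ be the total weight. Every mistake of $\sign H$ has weight $c_i/n$. So if $Z\le\eps$ we output $\sign H$.

Otherwise normalize the weights to a distribution $\nu$. Each example has mass at most $1/(\eps n)$, so any witness has the stated size. If $-\sign H$ or the output of Lemma~\ref{lem:weak} has correlation at least $\kappa$ with $y$, add $\kappa$ times that classifier to $H$ and repeat. If neither does, output $\sign H$. In that case its cost is at most $Z(1+\kappa)/2$, while $\mathrm{opt}\ge Z(1-\gamma/3)/2$. The ratio is at most $1+\gamma$.

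To bound the number of rounds, let $\psi(t)=e^{-t}$ for $t\ge0$ and $\psi(t)=1-t$ for $t<0$. The quantity $\frac1n\sum_ic_i\psi(y_iH(x_i))$ is nonnegative and starts at most $1$. By Taylor's theorem, each round lowers it by at least $\kappa^2Z(1-e^\kappa/2)\ge\kappa^2\eps/4$.
\end{proof}

\subsection{The Learner and Its Certificate}

Assume that $1/\eps$ is an integer, and put $\Lambda=W/\eps$.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Discard the examples with $\|x\|^2>dL$.
\item For $j=1,\dots,1/\eps$, let $t_j=(j-\frac12)\eps$. Run Lemma~\ref{lem:boost} on the remaining examples, with labels $\sign(y-t_j)$ and costs $|y-t_j|$, to obtain $h_j$. If a witness is returned, discard its examples and restart this step.
\item Output $h(x)=\eps\cdot\#\{j:h_j(x)=1\}$ and the fraction $\hat\eta$ of discarded examples.
\end{enumerate}
\end{quote}

\begin{theorem}[Main Result]\label{thm:main}
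Fix $\rho,\gamma\in(0,1]$ and $k\ge1$, and let $K\ge2$ and $\eps\le1/2$. Consider Problem~\ref{prob} with $\mathcal U=\mathcal U_k$. Run Algorithm 1 with $\eps$ divided by an absolute constant, with a suitable $L=\log(dK/\eps^2)+O(1)$, and with $n=(d\log K/\eps)^{O(1)}$ examples. It takes time $(dK\log W/\eps)^{O(1)}$, and the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(a)] If the marginal is $(\rho,K)$-spread, then $\hat\eta\le\eta+\eps$ and $\Ltwo(h)\le(1+\gamma)\opt+(2+\gamma)\eta+\eps$.
\item[(b)] For an arbitrary marginal and $\eta=0$, we have $\Ltwo(h)\le(1+\gamma)\opt+\hat\eta+\eps$.
\end{enumerate}
For labels in $\{\pm1\}$, using a single classifier with unit costs in Step 2 gives the same bounds for the $0$--$1$ loss, where $\opt$ is the infimum of the probability that a comparator is charged.
\end{theorem}

Accepting when $\hat\eta\le\eps$ thus gives a tester-learner, in the sense of~\cite{RV23}, that accepts every $(\rho,K)$-spread marginal.

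\begin{proof}
Let $S_0$ be the clean sample and $S$ the set of examples that survive. Write $\widehat{\mathcal L}_{S_0}$ and $\widehat{\mathcal L}_S$ for the sums of squared errors over these sets, both divided by $n$. Each witness has at least $c_0\eps n/d$ examples, for a constant $c_0\le1$. So there are at most $d/(c_0\eps)$ restarts, which gives the running time.

\medskip\noindent\textbf{From thresholds to squared loss.} Fix $(x,y)$, and let $y^\circ=\eps\cdot\#\{j:t_j\le y\}$, so that $|y-y^\circ|\le\eps/2$. Suppose $|h(x)-y^\circ|=q\eps$. Then at least $q$ classifiers $h_j$ err at thresholds on the same side of $y$. Their costs sum to at least $\eps q(q-1)/2$. Hence
\begin{equation}\label{eq:upper}
(h(x)-y)^2\le2\eps\sum_{j:\ h_j\text{ errs}}|y-t_j|+2\eps .
\end{equation}
Now fix $f(x)=u(w\cdot x)$ in the class with $\Ltwo(f)\le\opt+\eps$. The set $\{u\ge t_j\}$ has at most $k$ boundary points $b_i$, and $u(b_i)=t_j$ at each. So $\sign(f-t_j)$ agrees, away from these points, with a comparator built from $g_i=(w\cdot x-b_i)/\eps$. Unused $g_i$ are set to $1$. Since $u$ is $1$-Lipschitz, this comparator is charged only when $t_j$ is within $\eps$ of the interval between $y$ and $f(x)$. Comparing sums with integrals on each side of $y$,
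\begin{equation}\label{eq:lower}
2\eps\sum_{j\text{ charged}}|y-t_j|\le(|f(x)-y|+2\eps)^2+4\eps^2\le(f(x)-y)^2+12\eps .
\end{equation}
Sum \eqref{eq:upper} and \eqref{eq:lower} over $S$, and apply Lemma~\ref{lem:boost} for each $j$. This gives
\begin{equation}\label{eq:emp}
\widehat{\mathcal L}_S(h)\le(1+\gamma)\widehat{\mathcal L}_S(f)+28\eps .
\end{equation}

\noindent\textbf{Generalization.} We use two bounds of Goldberg and Jerrum~\cite{GJ95}. A family of sets has polynomial VC dimension if it has polynomially many real parameters and membership is decided by polynomially many arithmetic operations and comparisons. The same holds if membership is given by a polynomial-size first-order formula over the reals, with bounded degree and a bounded number of quantifier blocks.

By the first bound, the squared losses of all possible outputs have pseudo-dimension $(d/\eps)^{O(1)}$. So with high probability $\widehat{\mathcal L}_{S_0}$ is within $\eps$ of $\Ltwo$ for all of them and for $f$. If $\eta=0$, then $\widehat{\mathcal L}_{S_0}(h)\le\widehat{\mathcal L}_S(h)+\hat\eta$ and $\widehat{\mathcal L}_S(f)\le\widehat{\mathcal L}_{S_0}(f)$. Part (b) follows from \eqref{eq:emp}.

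\medskip\noindent\textbf{Few clean examples are discarded.} Take the rare set in Lemma~\ref{lem:clt} to be the set where (a) or (b) of that lemma fails. It is defined by quantifying over $z$, with the $d^{O(r)}$ values of $\pE$ on monomials as parameters. By the two bounds above, all our rare sets belong to one family of VC dimension $(dL)^{O(1)}$.

Choose $L=\lceil\log(8dK/(c_0\eps^2))\rceil$. This is not circular, since $c_0$ does not depend on $L$. Under a $(\rho,K)$-spread marginal, each rare set has probability at most $c_0\eps^2/(2d)$. By uniform convergence, with high probability none of ours contains more than $c_0\eps^2n/d$ points of $S_0$. Step 1 and all the restarts together then discard at most $2\eps n$ clean examples. Therefore
\[
\hat\eta\le\eta+2\eps,\qquad\widehat{\mathcal L}_{S_0}(h)\le\widehat{\mathcal L}_S(h)+\eta+2\eps,\qquad\widehat{\mathcal L}_S(f)\le\widehat{\mathcal L}_{S_0}(f)+\eta .
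\]
With \eqref{eq:emp}, this proves (a) after rescaling $\eps$. For classification, Lemma~\ref{lem:boost} gives the analogue of \eqref{eq:emp} directly, and the rest is unchanged.
\end{proof}

\section{Conclusion}

Subgaussian tails and a small-ball bound suffice to learn piecewise monotone SIMs to any fixed approximation ratio in polynomial time. Subgaussian tails and two-dimensional density bounds give no constant ratio, under a standard assumption. Our result has three limitations. The hypothesis is improper. The exponent of the running time grows quickly with $1/\gamma$ and $1/\rho$, and we have not optimized it. Finally, the proof uses Gaussian comparison, so it does not cover marginals with only exponential tails.

\appendix

\section{Remarks about the Distribution Class and the Link Class}\label{app:remarks}

\paragraph{Examples} Dividing $x$ by a constant only changes $\rho$. Ranks below a constant can be ignored after decreasing $\rho$, because of the factor $2$ in Definition~\ref{def:spread}. For independent standardized subgaussian coordinates, the small-ball bound is a consequence of the Hanson--Wright inequality~\cite{RV13}.

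Next suppose that $x$ is centered with covariance $\succeq I$, and that $\Pr[|f-\E f|>t]\le2e^{-t^2/\sigma^2}$ for all convex $1$-Lipschitz $f$. Linear $f$ give subgaussian tails. The function $\|\Pi x-a\|$ is convex and $1$-Lipschitz, with second moment at least $q$. For large $q$ its mean is therefore at least $\sqrt{q-O(\sigma^2)}$, and its lower tail gives the small-ball bound.

Adding an independent vector preserves the small-ball bound, since $a$ is arbitrary. Both conditions are linear in the distribution, so mixtures preserve them.

\paragraph{Discontinuous links} The ordering of $\{\pm1\}^d$ by $w\cdot x$ is described by constraints $w\cdot(x-x')\ge1$ and $w\cdot(x-x')=0$. By Cramer's rule, this system has a solution of norm $2^{O(d\log d)}$. Interpolating the link linearly, every monotone $[0,1]$-valued SIM on the cube belongs to our class with $\log W=O(d\log d)$. In the same way, every halfspace on the cube has a representation with $|g|\ge1$ everywhere and $\log\|\nabla g\|=O(d\log d)$. So on the cube the classification part of Theorem~\ref{thm:main} competes with all Boolean functions of $k$ halfspaces.

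\paragraph{Unbounded labels} Suppose, as in~\cite{ZWDD24}, that labels are real, $\eta=0$, and the optimal model $f$ has a monotone $b$-Lipschitz link vanishing at $0$. For some $B=\poly(b,W,\log(K/\eps))$, clipping $f$ at $B$ changes it by at most $\eps$ in $L_2$. Clip the labels at $B$ as well, rescale to $[0,1]$, and apply Theorem~\ref{thm:main}. Clipping is a contraction and $|y-[y]_B|\le|y-[f]_B|$. For small $\gamma$, the triangle inequality then gives loss $5\,\opt+O(\eps)$ on the original labels, in time $\poly(d,K,b,W,1/\eps)$.

\section{Proof of Lemma~\ref{lem:rare}}

(i) By convexity, $\E\exp(\|x\|^2/d)\le2$, and Markov's inequality handles the first set. For the second, take a $1/2$-net of size $5^L$ in the unit sphere of the range of $\Pi$. The probability is at most $5^L\cdot2e^{-11L/4}\le2e^{-L}$.

(ii) Let $q=\lfloor\tr\Sigma/\|\Sigma\|\rfloor\ge L/\rho$. The matrix $q\Sigma/\tr\Sigma$ has eigenvalues in $[0,1]$ and trace $q$. So it is the mean of a random projection $\Pi$ of rank $q$. Every $x$ in the set has $\E_\Pi\|\Pi x\|^2\le\rho^2q/2$, and hence $\Pr_\Pi[\|\Pi x\|\le\rho\sqrt q]\ge1/2$. By Fubini's theorem, the set has probability at most $4e^{-\rho q}\le4e^{-L}$.

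(iii) Fix a set $J$ of $m'=m-\lfloor2\delta_0m\rfloor\ge2m/3$ indices, and let $A$ have rows $\nabla g_j$ for $j\in J$. Each diagonal entry of $(AA^\top)^{-1}$ is the inverse squared distance of a row from the span of the others. So $\tr(AA^\top)^{-1}\le m'/s_0^2$, and at least $3m'/4\ge m/2$ singular values of $A$ are at least $s_0/2$. Let $\Pi$ project onto the top $m/2$ right singular vectors, and choose a common zero $x_0$ of the $g_j$ with $j\in J$. If $|g_j(x)|\le1$ for all $j\in J$, then
\[
\|\Pi(x-x_0)\|\le\frac2{s_0}\|A(x-x_0)\|\le\frac{2\sqrt m}{s_0}\le\rho\sqrt{m/2}.
\]
This has probability at most $2e^{-\rho m/2}$. There are at most $e^{\rho m/4}$ choices of $J$, so the total is at most $2e^{-\rho m/4}\le2e^{-L}$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

We use~\cite[Theorem 1.4]{Dan16}, with the cube scaled to the unit sphere. Under the stated assumption, for every $\delta>0$ there is $\mu=1/\poly(d)$ for which the following task has no polynomial-time algorithm. We receive examples $(z,y)$ with $z\in\R^d$, $\|z\|=1$ and $y\in\{0,1\}$. We are promised a unit vector $v$ with $\Pr[(2y-1)v\cdot z\le\mu]\le\delta$. We must output a classifier with error at most $1/3$. We may assume $\mu\le1$.

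The reduction hides such an instance in the tail of a Gaussian. Put
\[
\tau=\mu\sqrt\delta/3,\qquad t=4\sqrt{\log(1/(\tau^2\delta))},\qquad p=\tau^2e^{-t^2/16}=\tau^4\delta .
\]
Define a distribution on $\R^{d+1}\times\{0,1\}$ as follows. With probability $1-p$, output $(G,0)$. With probability $p$, draw $(z,y)$ and output $((z,t)+\tau G,\,y)$.

Consider a projection of dimension at most two. At a point $x$, the second component contributes density at most
\[
p\tau^{-2}\exp\big(-(\|x\|-t-1)_+^2/2\big)\le2\exp(-\|x\|^2/48).
\]
Here we used $\|x\|^2\le3\big(t^2+1+(\|x\|-t-1)_+^2\big)$. The first component has weight at least $1/2$ and bounds the density below near the origin. So the marginal is well-behaved and subgaussian, with absolute parameters.

Take the link $u(s)=\min\{1,\max\{0,s-t/\mu+1/2\}\}$ and the vector $w=(v,1)/\mu$. The link is monotone, $1$-Lipschitz, zero at $0$, and independent of $v$. On the first component, the prediction is nonzero with probability at most $e^{-(t-1)^2/4}\le e^{-t^2/8}=p\delta$, since $t\ge4$. On the second, it equals $y$ unless the margin condition fails or $|\tau(v,1)\cdot G|>\mu/2$. Each of these events has probability at most $\delta$. Hence $\opt\le3p\delta$.

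Run a $C$-approximate learner with $W=2/\mu$ and $\eps=p\delta$. Both $W$ and $1/\eps$ are polynomial in $d$. Its output $h$ has loss at most $(3C+1)\delta$ on the second component. Draw $G$ once and fix it. With probability at least $0.9$, the classifier $z\mapsto\mathbf 1\{h((z,t)+\tau G)\ge1/2\}$ has error at most $40(3C+1)\delta$. For small $\delta$ this is below $1/3$, a contradiction. \qed

\end{document}
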